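# Two Recursive Derivative-Free Algorithms for Nonmonotone Equations: Solvability and Complexity under Quadratic Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

Lipschitz continuity, monotonicity and many relaxations of monotonicity are quadratic inequalities between $q(x)-q(y)$ and $x-y$. This paper gives two derivative-free algorithms for the equation $q(x)=0$ under an arbitrary known family of such inequalities. The family is described by a set $S\subset\mathbb C$, which is assumed to be nonempty and compact with $0\notin S$. The cost is the number of evaluations of $q$ made by a deterministic method, in the worst case over all dimensions. We prove the following: 1) the error can be halved at finite cost if and only if $S$ does not contain both a positive and a negative number, and the first algorithm then converges globally and linearly; 2) if $S$ contains a positive number and no negative number, and its Green's function has a value $g\le1$ at the origin, then the cost of halving has exact order $1/g$ for any fixed number of inequalities, as for linear systems, and is $O(g^{-2.03})$ for any family; 3) for bi-Lipschitz maps with condition number $\kappa$ that turn no chord by more than a fixed obtuse angle $\theta<\pi$, the second algorithm has cost $O(\kappa^{p(\theta)})$, where $p(\theta)$ is within a factor 1.29 of the best possible exponent.

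## 1. Introduction

Derivative-free methods are widely used for large systems of nonlinear equations

$$q(x)=0,\qquad x\in\mathbb R^n, \tag{1}$$

where $q:\mathbb R^n\to\mathbb R^n$. Yuan et al. [1] solve Eq (1) by combining a modified PRP direction with the projection step of Solodov and Svaiter [2],

$$x_{k+1}=x_k-\frac{q(y_k)^T(x_k-y_k)}{\|q(y_k)\|^2}\,q(y_k), \tag{2}$$

in which $y_k$ comes from a line search and $\|\cdot\|$ is the Euclidean norm. Their analysis assumes that $q$ is Lipschitz continuous and monotone. This paper asks how far these assumptions can be weakened if Eq (1) is to be solved globally, from values of $q$ alone, at a cost that does not grow with $n$.

Write $\Delta x=x-y$ and $\Delta q=q(x)-q(y)$. Both assumptions have the form

$$\alpha_i\|\Delta q\|^2+2\beta_i\,\Delta q^T\Delta x+\gamma_i\|\Delta x\|^2\ge0,\qquad \forall x,y\in\mathbb R^n,\ i\in I, \tag{3}$$

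with real coefficients. So do strong monotonicity, cocoercivity, Lipschitz continuity of the inverse, and $\rho$-cohypomonotonicity, which is the inequality $\Delta q^T\Delta x\ge-\rho\|\Delta q\|^2$.

Such classes have usually been studied one at a time. Optimal rates are known for monotone problems and for contractions [3–6]. For $L$-Lipschitz cohypomonotone maps, Lee and Kim [7] obtained a residual of order $1/N$ after $N$ evaluations when $\rho L<1/2$. Alacaoglu, Kim and Wright [8] reached $\rho L<1$, also for constrained problems, with a bound that contains $(1-\rho L)^{-2}$ and a logarithm. Evens et al. [9] studied semimonotone operators, which satisfy one inequality of the form Eq (3), and Diakonikolas [10] studied mildly expansive maps. Quan et al. [11] showed that transistor models lead to operators for which the angle between $\Delta q$ and $\Delta x$ has an obtuse bound. That condition amounts to infinitely many inequalities.

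We treat all families together. Let

$$S=\{z\in\mathbb C:\ \alpha_i|z|^2+2\beta_i\operatorname{Re}z+\gamma_i\ge0,\ \forall i\in I\}. \tag{4}$$

For $x\ne y$, the *slope* of the chord is the number $z$ with $|z|=\|\Delta q\|/\|\Delta x\|$, $\operatorname{Re}z=\Delta q^T\Delta x/\|\Delta x\|^2$ and $\operatorname{Im}z\ge0$. It satisfies

$$\|a\Delta x+b\Delta q\|=|a+bz|\,\|\Delta x\|,\qquad a,b\in\mathbb R. \tag{5}$$

Eq (3) says that every slope lies in $S$. This is the scaled relative graph description of Ryu, Hannah and Yin [12]. We write $\mathcal C(S)$ for the class of all such maps, in all dimensions.

For linear systems, convergence rates are governed by the Green's function of a set containing the spectrum [13, 14]. Azizian et al. [15] applied that theory to nonlinear vector fields and obtained local convergence results. The results below are global, and they require neither differentiability nor monotonicity.

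Suppose that $S$ is nonempty and compact and $0\notin S$. We show that $\mathcal C(S)$ can be solved deterministically at a dimension-independent cost exactly when $S$ does not contain real numbers of both signs. Suppose further that $S$ has more than one point, contains a positive number and contains no negative number. Let $g$ be the value at 0 of its Green's function with pole at infinity. Then the number $N_\varepsilon$ of evaluations needed to reduce the error by a factor $\varepsilon$ satisfies

$$\frac{\log(1/\varepsilon)}{g}\le N_\varepsilon\le\min\left\{C_m\Big(1+\frac2g\Big),\ 96\Big(1+\frac2g\Big)^{2.03}\right\}\Big\lceil\log_2\frac1\varepsilon\Big\rceil. \tag{6}$$

Here $C_m=12\cdot32^{2m+4}$ if there are $m$ inequalities, and $C_m=\infty$ if there are infinitely many. The lower bound already holds for linear systems in the class.

In Section 2, we give the recursive search and the first algorithm. In Section 3, we prove its global convergence. In Section 4, we prove the solvability criterion and Eq (6), and we find the optimal order for cohypomonotone equations. Sections 5–7 give the second algorithm, for obtuse angle bounds, with its convergence and complexity.

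## 2. New algorithm for classes defined by quadratic inequalities

The step Eq (2) is long when the trial point satisfies

$$q(y)^T(x-y)\ge h\|q(y)\|^2 \tag{7}$$

with a large $h$. The same inequality drives the optimal Halpern and accelerated proximal point methods [3, 4]. We use a two-step identity of that kind to double $h$ at twice the cost. Related recursive compositions were developed by Altschuler and Parrilo [16] for step sizes and by Yoon and Grimmer [17] for fixed-point methods. It is also known that one quadratic inequality can be converted to monotonicity by a linear change of the graph coordinates; compare [9]. The new step is to use a different inequality, and hence different coordinates, at each level of the recursion.

Let $\Gamma\subset\mathbb R^n\times\mathbb R^n$. We say that $\Gamma$ *avoids* an interval $(a,b)$ if the difference $(\Delta u,\Delta w)$ of any two of its points satisfies

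$$(\Delta w-a\Delta u)^T(\Delta w-b\Delta u)\ge0. \tag{8}$$

A *search* takes an arbitrary pair $P_0=(u_0,w_0)$, called the anchor, and returns a point of $\Gamma$. It has *type* $[v,b]$ if the difference $(\Delta u,\Delta w)$ between the output and the anchor always satisfies

$$(\Delta w-v\Delta u)^T(\Delta w-b\Delta u)\le0. \tag{9}$$

For an interval with center $c$ and radius $r$, Eq (8) reads $\|\Delta w-c\Delta u\|\ge r\|\Delta u\|$, and Eq (9) is the reverse inequality. By the triangle inequality, avoidance passes to smaller intervals and type passes to larger intervals.

Given a search and numbers $a<v<b$, put $h=(v-a)/(b-v)$. The *doubled search* works as follows. Run the given search from $P_0$, and call its output $P_1$. Write $P_1-P_0=(u,w)$ and $Y=w-bu$. Run the given search again from

$$P'=\frac{P_0+P_1}{2}-\frac{h}{b-a}\,(Y,\ bY), \tag{10}$$

and return the second output.

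For the first algorithm, choose $s>0$ and set

$$T(x)=x-q(x)/s,\qquad \Gamma=\{(T(x),x):x\in\mathbb R^n\}.$$

The initial search $\mathcal A_0$ returns $(T(w_0),w_0)$. It uses one evaluation and has type $[0,0]$.

**Algorithm 2.1**

**Step 0:** Take $x_0\in\mathbb R^n$, $s>0$ and triples $a_j<v_j<b_j$ for $j=1,\dots,J$. Let $\mathcal A_j$ be the doubling of $\mathcal A_{j-1}$ with the $j$th triple. Set $k:=0$.

**Step 1:** Run $\mathcal A_J$ from the anchor $(x_k,x_k)$ to obtain $(T(y_k),y_k)$.

**Step 2:** Set $x_{k+1}=T(y_k)$.

**Step 3:** Set $k:=k+1$ and go to Step 1.

One iteration uses $2^J$ evaluations and $O(2^Jn)$ arithmetic operations, and it stores $O(J+1)$ vectors. The triples are constructed in the next section from $S$ and $s$ alone.

## 3. Global convergence analysis

We use the following assumption.

**Assumption 3.1**

1. The set $S$ in Eq (4) is nonempty and compact, and $0\notin S$.
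2. $S$ contains no negative real number, and $S\ne\{s\}$.

By the first condition, every $q\in\mathcal C(S)$ is bi-Lipschitz. Its image is closed, and it is open by invariance of domain. Hence Eq (1) has a unique solution $x^*$.

**Lemma 0.1** Let a set $\Gamma$ avoid $(a,b)$, and let $a<v<b$. Doubling a search of type $[v,b]$ with the triple $(a,v,b)$ gives a search of type $[v^+,b]$, where

$$\frac{v^+-a}{b-v^+}=2\,\frac{v-a}{b-v}. \tag{11}$$

**Proof** Translate the anchor to the origin, and use the coordinates $X=w-au$ and $Y=w-bu$. Eq (8) becomes $\Delta X^T\Delta Y\ge0$. Since

$$w-vu=\frac{b-v}{b-a}\,(X+hY),$$

Eq (9) becomes $(\Delta X+h\Delta Y)^T\Delta Y\le0$, which has the form of Eq (7).

Let the two outputs be $(X_1,Y_1)$ and $(X_2,Y_2)$. The anchor in Eq (10) has coordinates $(X_1/2-hY_1,\ Y_1/2)$. Therefore

$$F_1=(X_1+hY_1)^TY_1\le0,$$

$$F_2=\Big(X_2-\tfrac12X_1+h\big(Y_2+\tfrac12Y_1\big)\Big)^T\big(Y_2-\tfrac12Y_1\big)\le0.$$

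Expanding both sides verifies the identity

$$(X_2+2hY_2)^TY_2=\tfrac12F_1+2F_2-(X_2-X_1)^T(Y_2-Y_1).$$

The right side is nonpositive, which proves the lemma. ∎

Under Assumption 3.1, define

$$\zeta(z)=\frac{s}{s-z},\qquad Z=\zeta(S\setminus\{s\}),\qquad d(c)=\operatorname{dist}(c,Z),\qquad \Lambda=\int_0^1\frac{dc}{d(c)}. \tag{12}$$

The map $\zeta$ takes $[-\infty,0]$ onto $[0,1]$. Thus $Z$ is a nonempty closed set disjoint from $[0,1]$. The function $d$ is 1-Lipschitz on $\mathbb R$ and positive on $[0,1]$.

For a chord of slope $z\ne s$, Eq (5) gives

$$\|\Delta x-c\Delta T\|=|\zeta(z)-c|\,\|\Delta T\|\ge d(c)\|\Delta T\|. \tag{13}$$

If $z=s$, then $\Delta T=0$ and the inequality is trivial. Hence $\Gamma$ avoids $(c-d(c),c+d(c))$.

We say that $c$ is *reached at cost* $N$ if doublings of $\mathcal A_0$ produce a search of type $[c,c+d(c)]$ that uses at most $N$ evaluations. The point 0 is reached at cost 1. Because $c+d(c)$ is nondecreasing, a search of type $[v,c+d(c)]$ reaches every point of $[c,v]$.

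Starting from a reached point $c$, Eq (11) shows that $j$ doublings in the interval $(c-d(c),c+d(c))$ give the type

$$\Big[\,c+d(c)-\frac{2d(c)}{1+2^j},\ \ c+d(c)\Big]. \tag{14}$$

In particular, one doubling reaches every point of $[c,c+d(c)/3]$.

The next lemma describes $Z$. Its proof uses the lifting $z\mapsto(\operatorname{Re}z,|z|^2)$, a version of the Beltrami–Klein description of scaled relative graphs [18].

**Lemma 0.2** Suppose that Assumption 3.1 holds and $s\in S$.

1. If $\xi+i\eta\in Z$, then $\xi+i\eta'\in Z$ whenever $|\eta'|\ge|\eta|$.
2. If $I$ has $m$ elements, then $[0,1]$ splits into at most $2m+4$ intervals. On each of them $d(c)=|c-\zeta_0|$ for a fixed $\zeta_0\in Z$ whose real part is not interior to that interval.

**Proof** Substitute $z=s(1-1/\zeta)$ in Eq (4) and multiply by $|\zeta|^2$. The inequalities become

$$\alpha_i'|\zeta|^2+2\beta_i'\operatorname{Re}\zeta+\gamma_i'\ge0,\qquad \alpha_i'=\alpha_is^2+2\beta_is+\gamma_i\ge0.$$

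Their solution set has the property in part 1, and its nonzero points are exactly the points of $Z$. If it contained 0, it would contain the imaginary axis, and $S$ would be unbounded. So it equals $Z$, and part 1 holds.

The map $\zeta\mapsto(\xi,\tau)=(\operatorname{Re}\zeta,|\zeta|^2)$ takes $Z$ onto the convex set $K=\Pi\cap\{\tau\ge\xi^2\}$, where $\Pi$ is an intersection of at most $m$ half-planes. Moreover,

$$d(c)^2-c^2=\min_{(\xi,\tau)\in K}(\tau-2c\xi).$$

The minimizers form a nonempty compact face of $K$, so one of them is an extreme point of $K$.

An extreme point above the parabola is a vertex of $\Pi$, and there are at most $m$ vertices. A minimizer on the parabola is a real point of $Z$. For $c\in[0,1]$, it must be the real point of $Z$ closest to $[0,1]$ on the left or on the right.

Thus $d(c)^2-c^2$ is a minimum of at most $m+2$ affine functions on $[0,1]$. Each of them is minimal on an interval. Cutting each interval at the corresponding $\operatorname{Re}\zeta_0$ proves part 2. ∎

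**Lemma 0.3** Let $c<c'$. Suppose that $d(t)=|t-\zeta_0|>0$ and that $\Gamma$ avoids $(t-d(t),t+d(t))$ for all $t\in[c,c']$, where $\operatorname{Re}\zeta_0\notin(c,c')$. If $c$ is reached at cost $N$, then $c'$ is reached at cost

$$32N\max\Big\{\frac{d(c)}{d(c')},\frac{d(c')}{d(c)}\Big\}\le32N\exp\int_c^{c'}\frac{dt}{d(t)}. \tag{15}$$

**Proof** The inequality in Eq (15) holds because $d$ is 1-Lipschitz.

First let $\operatorname{Re}\zeta_0\ge c'$. Then $d$ decreases on $[c,c']$, and $c+d(c)\ge c'$. Take the least $j$ with $2^j\ge2d(c)/d(c')$, so that $2^j\le4d(c)/d(c')$. The left endpoint in Eq (14) is at least $c'-d(c')$. Until $c'$ is reached, each further doubling, centered at the current point, advances by at least $d(c')/3$. Three such doublings suffice, and the cost is at most $32Nd(c)/d(c')$.

Now let $\operatorname{Re}\zeta_0\le c$. One doubling gives the type $[v,c+d(c)]$ with $v=c+d(c)/3$. If $v\ge c'$, we are done. Otherwise put $(a,b)=(c'-d(c'),c'+d(c'))$. The search has type $[v,b]$, and $a\le\operatorname{Re}\zeta_0\le c$. Hence

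$$\frac{d(c)}{6d(c')}\le\frac{v-a}{b-v}<1.$$

Double in $(a,b)$ until this ratio is at least 1. This reaches $c'$ and multiplies the cost by at most $12d(c')/d(c)$. The total is at most $24Nd(c')/d(c)$. ∎

**Theorem 0.1** Suppose that Assumption 3.1 holds. The triples in Algorithm 2.1 can be chosen so that $2^J\le96e^{2.03\Lambda}$ and

$$\|x_{k+1}-x^*\|\le\tfrac12\|x_k-x^*\| \tag{16}$$

for every $q\in\mathcal C(S)$ and every $x_0$. If $s\in S$ and $I$ has $m$ elements, they can also be chosen so that Eq (16) holds with $2^J\le C_me^{\Lambda}$.

**Proof** Let $c^*$ be the least $c\in[0,1]$ with $c+d(c)\ge1$. Then $c^*<1$. Write $\Lambda=\Lambda_1+\Lambda_2$, where the two integrals are taken over $[0,c^*]$ and $[c^*,1]$.

We first build a search of type $[c^*,1]$. If $c^*=0$, then $\mathcal A_0$ has this type. Otherwise $c^*+d(c^*)=1$, so it is enough to reach $c^*$. If $s\in S$ and $I$ has $m$ elements, Lemmas 0.2 and 0.3 do this at cost $32^{2m+4}e^{\Lambda_1}$.

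In general, put $\sigma=3-2\sqrt2$, so that $(1+\sigma)/(1-\sigma)=\sqrt2$. By Eq (11), one doubling changes the type $[c-\sigma d(c),c+d(c)]$ into $[c+\sigma d(c),c+d(c)]$. The function $c-\sigma d(c)$ is an increasing bijection of $\mathbb R$. We may therefore define $c_1=0$ and

$$c_{j+1}-\sigma d(c_{j+1})=c_j+\sigma d(c_j).$$

Since $d$ has a positive minimum on $[0,1]$, this sequence passes $c^*$. Let $c_\ell\le c^*<c_{\ell+1}$. After $\ell$ doublings, the search has type

$$[c_{\ell+1}-\sigma d(c_{\ell+1}),\ c_\ell+d(c_\ell)]\subset[c^*-\sigma d(c^*),\ 1].$$

One more doubling reaches $c^*$.

To bound $\ell$, consider the intervals $I_j=[c_j-\sigma d(c_j),c_j+\sigma d(c_j)]$ for $1<j<\ell$. They lie in $[0,c^*]$ and have disjoint interiors. Write a point of $Z$ nearest to $c_j$ as $c_j+d(c_j)\omega$, with $|\omega|=1$. Since $|t-\omega|^2+|t+\omega|^2=2(1+t^2)$ and $r^{-1/2}$ is convex,

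$$\int_{I_j}\frac{dc}{d(c)}\ge\int_0^\sigma\Big(\frac1{|t-\omega|}+\frac1{|t+\omega|}\Big)dt\ge2\operatorname{arsinh}\sigma>0.34148>\frac{\log2}{2.03}.$$

Consequently $2^{\ell+1}\le8e^{2.03\Lambda_1}$.

In all cases $\Gamma$ avoids $(2c^*-1,1)$. After $j$ further doublings in this interval, the type is $[v,1]$ with $1-v=2(1-c^*)/(1+2^j)$. Take the least $j\ge0$ with $2^j\ge6(1-c^*)/d(1)$. Then $1-v\le d(1)/3$. Because $d(c)\le d(1)+1-c$,

$$2^j\le12\Big(1+\frac{1-c^*}{d(1)}\Big)\le12e^{\Lambda_2}.$$

This gives both bounds on $2^J$.

Finally, Eq (13) with $c=1$ and Eq (9) with the anchor $(x_k,x_k)$ give

$$d(1)\|T(y_k)-x^*\|\le\|y_k-T(y_k)\|\le(1-v)\|T(y_k)-x_k\|.$$

Thus $3\|x_{k+1}-x^*\|\le\|x_{k+1}-x^*\|+\|x_k-x^*\|$, which is Eq (16). ∎

## 4. Complexity results

A deterministic method may use $S$, $n$ and $x_0$. It evaluates $q$ at arbitrary points chosen from its earlier answers, and it returns a point $\hat x$. For $0<\varepsilon<1$, let $N_\varepsilon$ be the least number of evaluations with which some such method guarantees

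$$\|\hat x-x^*\|\le\varepsilon\|x_0-x^*\|$$

for all $n$, all $q\in\mathcal C(S)$ and all $x_0$. We set $N_\varepsilon=\infty$ if no number suffices. Define

$$E_N=\inf\Big\{\max_{z\in S}|P(z)|:\ P\text{ a real polynomial},\ \deg P\le N,\ P(0)=1\Big\}.$$

The following lemma is the classical rotation argument of Nemirovsky [19]. We include a proof for nonsymmetric matrices.

**Lemma 0.4** Suppose that the first condition of Assumption 3.1 holds. For every deterministic method with $N$ evaluations, there is an affine map in $\mathcal C(S)$, in some dimension, for which $\|\hat x-x^*\|\ge E_N\|x_0-x^*\|$ and $x^*\neq x_0$.

**Proof** By the minimax theorem, there is a probability measure $\nu$ on $S$ with $\int|P|^2d\nu\ge E_N^2$ for all admissible $P$. Only finitely many moments are involved, so Carathéodory's theorem allows us to take $\nu$ with finite support.

For each atom $z$, take the real $2\times2$ matrix of multiplication by $z$. Let $B$ be the direct sum of these blocks, and let $e$ have the block components $\sqrt{\nu(\{z\})}\,(1,0)^T$. Then $\|e\|=1$ and $\|P(B)e\|\ge E_N$ for all admissible $P$.

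Let $A$ be the direct sum of $2N+2$ copies of $B$. Place $e$ in the first copy, and let $H$ be the sum of the spaces of the other copies. The map $q_0(x)=A(x-e)$ satisfies Eq (3), because each $2\times2$ block does. Put

$$V_j=\operatorname{span}\{Ae,\dots,A^je\}\oplus H.$$

Then $q_0(V_j)\subset V_{j+1}$ and $\operatorname{dist}(e,V_N)\ge E_N$.

Take $x_0=0$. We construct a linear isometry $U$ while answering the queries. After $j$ answers, it is defined on the span of all queries and answers so far, and its range lies in $V_j$. This range has dimension at most $2j$.

For a new query $x$, map its component orthogonal to the current domain to a vector of the same length in $H$ that is orthogonal to the current range. Such a vector exists because $\dim H>2N$. Then $Ux\in V_j$. Extend $U$ isometrically so that its range also contains $q_0(Ux)\in V_{j+1}$, and answer $U^{-1}q_0(Ux)$.

Treating the output as one more query, without an answer, gives $U\hat x\in V_N$. Complete $U$ to an orthogonal matrix. The map $q=U^Tq_0U$ belongs to $\mathcal C(S)$, agrees with all the answers and has the zero $U^Te$. The result follows. ∎

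When $S$ is connected and has more than one point, let $G$ be the Green's function of the unbounded component of its complement, with pole at infinity. We extend $G$ by zero to the rest of the plane and write $g=G(0)$. The Bernstein–Walsh inequality [20] states that $|P(0)|\le e^{Ng}\max_S|P|$ whenever $\deg P\le N$. Hence

$$E_N\ge e^{-Ng}. \tag{17}$$

**Lemma 0.5** Suppose that Assumption 3.1 holds and $s\in S$. Then $S$ is connected, $g>0$, and $e^\Lambda\le1+2/g$.

**Proof** By Lemma 0.2, every point of $Z$ is joined to infinity by a vertical ray in $Z$. Thus $Z\cup\{\infty\}$ is connected, and so is $S$. The component $\Omega$ of $\mathbb C\setminus Z$ that contains $[0,1]$ is therefore simply connected.

Give $\Omega$ its hyperbolic metric of curvature $-1$, and let $\ell_\Omega$ be the distance from 0 to 1. The Riemann map of $\Omega$ onto the unit disc that fixes 0 with positive derivative commutes with complex conjugation. Hence $[0,1]$ is a geodesic. Conformal invariance of the Green's function gives

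$$0<g=\log\coth(\ell_\Omega/2)\le\frac2{e^{\ell_\Omega}-1}. \tag{18}$$

Fix $c\in[0,1]$, and let $\xi+i\eta$, with $\eta\ge0$, be a nearest point of $Z$. If $\eta>0$, Lemma 0.2 gives

$$\Omega\subset\mathbb C\setminus\{\xi+it:\ |t|\ge\eta\}.$$

This larger domain is the conformal image of the strip $|\operatorname{Im}\omega|<\pi/2$ under $\xi+\eta\sinh\omega$. The hyperbolic density of the strip equals 1 on the real axis. The density of the larger domain at $c$ is therefore

$$\big((c-\xi)^2+\eta^2\big)^{-1/2}=1/d(c).$$

If $\eta=0$, then $\Omega$ lies in a half-plane bounded by $\operatorname{Re}\zeta=\xi$, whose density at $c$ is again $1/d(c)$.

By the Schwarz–Pick lemma, the density of $\Omega$ at $c$ is at least $1/d(c)$. So $\ell_\Omega\ge\Lambda$, and Eq (18) completes the proof. ∎

**Theorem 0.2** Let the set $S$ in Eq (4) be nonempty and compact, with $0\notin S$, and let $0<\varepsilon<1$.

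1. If $S$ contains a positive number and a negative number, then $N_\varepsilon=\infty$.
2. Otherwise, $N_\varepsilon\le C(S)\lceil\log_2(1/\varepsilon)\rceil$ for a finite constant $C(S)$.
3. If $S$ has more than one point, contains a positive number and contains no negative number, then Eq (6) holds.

**Proof** Suppose that $-a,b\in S$ with $a,b>0$. On the circle with diameter $[-a,b]$, the point $(\operatorname{Re}z,|z|^2)$ is a convex combination of $(-a,a^2)$ and $(b,b^2)$. The whole circle therefore lies in $S$. It surrounds 0, so the maximum principle gives $E_N=1$ for all $N$. Lemma 0.4 proves part 1.

For part 2, replace $q$ by $-q$ if necessary, so that $S$ contains no negative number. Then apply Theorem 0.1 with any $s>0$ outside $S$.

For part 3, choose a positive $s\in S$. The upper bound follows from Theorem 0.1 and Lemma 0.5. The lower bound follows from Lemma 0.4 and Eq (17). ∎

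In part 3, if $g\le1$, $\varepsilon\le1/2$ and there are $m$ inequalities, then $N_\varepsilon$ has exact order $g^{-1}\log(1/\varepsilon)$. The constants depend only on $m$, and not on the coefficients in Eq (3).

This uniformity gives sharp results near the boundary of solvability. The following example also shows how to treat a class with $0\in S$.

**Corollary 0.1** Consider $L$-Lipschitz, $\rho$-cohypomonotone maps with $0\le\rho L<1$ that have a zero within distance $D$ of $x_0$. For $N\ge1/(1-\rho L)$, the least worst-case residual $\|q(\hat x)\|$ of deterministic methods with $N$ evaluations, over all dimensions, lies between two absolute positive multiples of

$$\frac{LD}{(1-\rho L)N}.$$

**Proof** Scale so that $L=s=1$. Then

$$Z=\{\zeta:\ \operatorname{Re}\zeta\ge\tfrac12,\ |\zeta-c^*|\ge1-c^*\},\qquad c^*=\frac{1+2\rho}{2+2\rho}.$$

The two boundary curves meet at $\zeta_0=\frac12+i\eta$, where $\eta^2=(1-\rho)/(4+4\rho)$. For $\zeta\in Z$ and $c\le c^*$,

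$$|\zeta-c|^2-|\zeta_0-c|^2=|\zeta-c^*|^2-(1-c^*)^2+2(c^*-c)\big(\operatorname{Re}\zeta-\tfrac12\big)\ge0.$$

So $d(c)=|c-\zeta_0|$ on $[0,c^*]$, and Eq (13) still holds. Applying Lemma 0.3 on $[0,\frac12]$ and on $[\frac12,c^*]$ reaches $c^*$ at cost $1024/\eta^2\le N_0:=8192/(1-\rho)$.

Double $j$ more times in $(a,1)$, where $a=2c^*-1\in[0,1)$, and run the search from $(x_0,x_0)$. Use the coordinates $X=w-au$ and $Y=w-u$. The output has $Y=q(y)$, while the anchor and the solution have $Y=0$. Eqs (9) and (8) give

$$(X_0-X)^TY\ge2^j\|Y\|^2,\qquad (X-X^*)^TY\ge0.$$

Since $X_0-X^*=(1-a)(x_0-x^*)$, adding them gives $\|q(y)\|\le2^{-j}D$. The largest $j$ with $2^jN_0\le N$ yields a residual of at most $2N_0D/N$. If $N<N_0$, the point $x_0$ already satisfies this bound.

For the lower bound, add the inequality $\|\Delta q\|\ge\mu\|\Delta x\|$ with $\mu=1/(6(1-\rho)N)\le1/6$. Assumption 3.1 now holds, and $Z$ contains $\zeta_0$ and $1/(1-\mu)$. Hence

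$$\Lambda\ge\int_0^{3/4}\frac{dc}{|c-\zeta_0|}+\int_{3/4}^1\frac{dc}{(1-\mu)^{-1}-c}\ge\log\frac1{2\eta^2}+\log\frac1{4\mu}\ge\log(3N).$$

Lemma 0.5 gives $g\le1/N$. By Lemma 0.4, Eq (17) and scaling, some problem has $\|q(\hat x)\|\ge\mu\|\hat x-x^*\|\ge\mu D/e$. ∎

## 5. New algorithm for angle-bounded equations

Monotonicity says that the angle between $\Delta q$ and $\Delta x$ is at most $\pi/2$. We now allow any fixed angle $\theta\in(\pi/2,\pi)$:

$$\Delta q^T\Delta x\ge\cos\theta\,\|\Delta q\|\,\|\Delta x\|. \tag{19}$$

The open discs $|z+t|<t\sin\theta$, for $t>0$, cover exactly the complement of the sector $|\arg z|\le\theta$. By Eq (5), Eq (19) is therefore equivalent to

$$\|\Delta q+t\Delta x\|\ge t\sin\theta\,\|\Delta x\|,\qquad\forall t>0. \tag{20}$$

Suppose also that $\mu\|\Delta x\|\le\|\Delta q\|\le L\|\Delta x\|$, and put $\kappa=L/\mu$. The best cohypomonotonicity constant for this class is $|\cos\theta|/\mu$. The results of [7, 8] thus apply only when $\kappa|\cos\theta|<1$. The algorithm below applies for every $\kappa$.

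Since Eq (19) is invariant under scaling, we use geometrically scaled intervals and work with $\Gamma=\{(x,q(x)):x\in\mathbb R^n\}$. Define

$$R=\frac{1+\sin\theta}{|\cos\theta|},\qquad \lambda=\frac{\sqrt2R+1}{R+\sqrt2},\qquad p(\theta)=\frac{\log2}{2\log\lambda},\qquad t_j=\frac{L\lambda^{1-2j}}{\lambda-1}. \tag{21}$$

Note that $1<\lambda<R$. The initial search $\mathcal B_0$ computes $y=u_0-(q(u_0)-w_0)/t_0$ and returns $(y,q(y))$.

**Algorithm 5.1**

**Step 1:** Take $x_0\in\mathbb R^n$, $L>0$, $\theta\in(\pi/2,\pi)$ and an integer $J\ge0$. Let $\mathcal B_{j+1}$ be the doubling of $\mathcal B_j$ with the triple $(-Rt_j,\,-\lambda t_j,\,-t_j/R)$. Set $k:=0$.

**Step 2:** Run $\mathcal B_J$ from the anchor $(x_k,0)$ to obtain $(y_k,q(y_k))$.

**Step 3:** Set $x_{k+1}=y_k$ and $k:=k+1$, and go to Step 2.

One iteration uses $N=2^{J+1}$ evaluations.

## 6. Convergence analysis

Below, $C_\theta$ and $c_\theta$ denote positive constants that depend only on $\theta$.

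**Assumption 6.1**

1. Eq (1) has a solution $x^*$.
2. $q$ is $L$-Lipschitz and satisfies Eq (19) with $\pi/2<\theta<\pi$.

**Lemma 0.6** Under Assumption 6.1, $\mathcal B_j$ has type $[-\lambda t_j,-t_j/R]$.

**Proof** For the initial search,

$$\|q(y)-w_0+t_0(y-u_0)\|=\|q(y)-q(u_0)\|\le L\|y-u_0\|.$$

Its type is therefore $[-t_0-L,-t_0+L]$. Since $L=t_0(1-1/\lambda)$, this interval lies in $[-\lambda t_0,-t_0/R]$.

We have $(R^2-1)/(R^2+1)=\sin\theta$, so Eq (20) shows that $\Gamma$ avoids $(-Rt,-t/R)$ for every $t>0$. Direct substitution gives

$$\frac{R-\lambda}{\lambda-1/R}=\frac R{\sqrt2},\qquad \frac{R-1/\lambda}{1/\lambda-1/R}=\sqrt2R.$$

By Lemma 0.1, the type $[-\lambda t_j,-t_j/R]$ becomes $[-t_j/\lambda,-t_j/R]$. This is contained in $[-\lambda t_{j+1},-t_{j+1}/R]$, and induction proves the lemma. ∎

**Theorem 0.3** Suppose that Assumption 6.1 holds. Then Algorithm 5.1 satisfies

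$$\|q(x_{k+1})\|\le C_\theta\,L\,N^{-1/p(\theta)}\,\|x_k-x^*\|. \tag{22}$$

If also $\|\Delta q\|\ge\mu\|\Delta x\|$ for all chords, with $\mu>0$, then Eq (16) holds for a choice of $J$ with $N\le C_\theta\kappa^{p(\theta)}$.

**Proof** Let $-c$ and $r$ be the center and radius of $[-\lambda t_J,-t_J/R]$. Then

$$\delta:=\sin\theta-\frac rc=\frac{R^2-1}{R^2+1}-\frac{\lambda R-1}{\lambda R+1}>0,$$

and $\delta$ depends only on $\theta$. Lemma 0.6 and Eq (20) give

$$\|q(y_k)+c(y_k-x_k)\|\le r\|y_k-x_k\|,$$

$$\|q(y_k)+c(y_k-x^*)\|\ge c\sin\theta\,\|y_k-x^*\|.$$

With $D=\|x_k-x^*\|$, it follows that

$$c\sin\theta\,(\|y_k-x_k\|-D)\le r\|y_k-x_k\|+cD.$$

Hence $\|y_k-x_k\|\le2D/\delta$, and

$$\|q(y_k)\|\le(c+r)\|y_k-x_k\|\le2\lambda t_JD/\delta.$$

Since $t_J=t_02^{-J/p(\theta)}$, this proves Eq (22). For the last statement, use $\|x_{k+1}-x^*\|\le\|q(x_{k+1})\|/\mu$, and take the least $J$ for which the resulting factor is at most $1/2$. ∎

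The assumptions can also be checked on the Jacobian.

**Corollary 0.2** Let $q$ be continuously differentiable. Suppose that all its Jacobians lie in a compact set $\mathcal M$ of matrices, none of which has an eigenvalue in $(-\infty,0]$. Then Eq (1) has a unique solution, and Algorithm 5.1 satisfies Eq (16) from every starting point, with parameters that depend only on $\mathcal M$.

**Proof** By compactness, $q$ is Lipschitz, and there is $M>1$ such that $\|(A+tI)^{-1}\|\le M/(1+t)$ for all $A\in\mathcal M$ and $t\ge0$.

Hadamard's theorem [21] states that a continuously differentiable map of $\mathbb R^n$ with a uniformly bounded inverse Jacobian is a diffeomorphism onto $\mathbb R^n$. Applying it to $q+tI$, and applying the mean value inequality to the inverse, gives

$$\|\Delta q+t\Delta x\|\ge\frac{1+t}{M}\|\Delta x\|.$$

Theorem 0.3 therefore applies with $\mu=\sin\theta=1/M$. ∎

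For comparison, the flow $\dot x=-q(x)$ can fail to converge even when every eigenvalue of every Jacobian has positive real part. This is shown by the counterexamples to the Kalman and Markus–Yamabe conjectures [22].

## 7. Complexity results for angle-bounded equations

We compare $p(\theta)$ with the exponent $p_0(\theta)=\pi/(2\pi-2\theta)$ that linear systems require. The lower bound is a standard application of potential theory.

**Theorem 0.4** Let $\pi/2<\theta<\pi$, $0<\mu\le L$ and $S=\{z:\ \mu\le|z|\le L,\ |\arg z|\le\theta\}$. For $0<\varepsilon\le1/2$,

$$c_\theta\,\kappa^{p_0(\theta)}\log\frac1\varepsilon\le N_\varepsilon\le C_\theta\,\kappa^{p(\theta)}\log\frac1\varepsilon,$$

and $p(\theta)<1.29\,p_0(\theta)$.

**Proof** The upper bound follows from Theorem 0.3. By Eq (20), $S$ has the form Eq (4). In view of Lemma 0.4 and Eq (17), the lower bound follows if $g\le C_\theta\kappa^{-p_0}$.

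The set $S$ is connected and has diameter $2L$. The capacity of a connected compact set is at least one quarter of its diameter [20]. The representation of $G$ as an equilibrium potential then gives $G\le\log(2L/(L/2))=\log4$ on $|z|\le L$. This suffices when $\kappa\le2/\sin\theta$.

Otherwise put $z_0=\mu/\sin\theta<L/2$, and consider the circular sector

$$V=\{z:\ |\arg(z_0-z)|<\pi-\theta,\ \ 0<|z-z_0|<L-z_0\}.$$

It contains 0 and lies in $|z|\le L$. Its straight sides have distance at least $\mu$ from 0 and lie in $|\arg z|\le\theta$. They are therefore contained in $S$, where $G=0$.

The map $((z_0-z)/(L-z_0))^{p_0}$ takes $V$ onto a unit half-disc. At a point $r\in(0,1)$, the semicircle has harmonic measure $(4/\pi)\arctan r$. Since $G$ is continuous and subharmonic,

$$g\le\frac{4\log4}{\pi}\Big(\frac{z_0}{L-z_0}\Big)^{p_0}\le C_\theta\kappa^{-p_0}.$$

Finally, Eq (21) gives $(\lambda-1)/(\lambda+1)=\sigma\cot(\theta/2)$, where $\sigma=3-2\sqrt2$. Since $\cot(\theta/2)\ge(\pi-\theta)/2$,

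$$p(\theta)=\frac{\log2}{4\operatorname{artanh}(\sigma\cot(\theta/2))}\le\frac{\log2}{\pi\sigma}\,p_0(\theta)<1.29\,p_0(\theta).$$

This completes the proof. ∎

Table 1 lists some values of the two exponents. Both tend to 1 as $\theta$ decreases to $\pi/2$.

**Table 1. Lower and upper exponents of $\kappa$.**

| $\theta$ | 100° | 120° | 135° | 150° | 170° |
|---|---|---|---|---|---|
| $p_0(\theta)$ | 1.125 | 1.5 | 2 | 3 | 9 |
| $p(\theta)$ | 1.20 | 1.74 | 2.43 | 3.77 | 11.54 |

## Conclusion

(i) Sections 2–4 treat classes defined by the inequalities Eq (3), with $S$ nonempty and compact and $0\notin S$. Such a class can be solved deterministically at a dimension-independent cost exactly when $S$ does not contain real numbers of both signs. Suppose that $S$ contains a positive number and no negative number, and that $g\le1$. Then Algorithm 2.1 solves the nonlinear problems at the same order of cost as the linear ones for any fixed number of inequalities, and at a polynomially related cost for any family. The same recursion attains the optimal residual order for Lipschitz cohypomonotone equations with $\rho L<1$.

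(ii) Sections 5–7 show that a solvable Lipschitz equation retains a polynomial convergence rate when the right angle of monotonicity is replaced by any fixed obtuse angle below $\pi$. The optimal exponent of the condition number lies between $p_0(\theta)$ and $p(\theta)<1.29\,p_0(\theta)$. Its exact value remains open, as does the question of whether $C_m$ in Eq (6) must grow with $m$. Both algorithms require the class to be known. Their constants have not been optimized, and no numerical experiments are reported.
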